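\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Er}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\begin{center}
{\Large\bf Sharp strong approximation of the least squares estimator for fractional Ornstein--Uhlenbeck processes with periodic mean}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We strengthen the strong consistency and the asymptotic normality of the least squares estimator for the fractional Ornstein--Uhlenbeck process with periodic mean to a strong invariance principle, for every $0<H<1$. For $H<\frac34$, the estimation error multiplied by $n$ is coupled with the sum of a fractional Brownian motion and an independent Brownian motion. Outside an event of superpolynomially small probability the remainder is at most $n^{\rho(H)+\eps}$, where $\rho(H)=5(2H-1)_+/(4H+2)$. If $\frac12<H<\frac34$ and some regressor has nonzero mean, no Gaussian process achieves a smaller exponent. For $H\geq\frac34$ we obtain an almost sure expansion on three scales. Nondegenerate joint limit laws and exact almost sure rates follow. The process of the second kind is also treated.
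\end{abstract}

\noindent{\bf Keywords:} Fractional Ornstein--Uhlenbeck processes; Least squares estimator; Strong invariance principle; Malliavin calculus.

\section{Introduction}

Let $B$ be a fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$. The fractional Ornstein--Uhlenbeck process (fOU) with periodic mean solves
\begin{equation}\label{model}
dX_t=\Big(\sum_{i=1}^p\mu_i\varphi_i(t)-\alpha X_t\Big)dt+dB_t,\qquad X_0=0,
\end{equation}
where $\theta=(\mu_1,\dots,\mu_p,\alpha)^\top$ is unknown and $\alpha>0$. The functions $\varphi_i$ are $1$-periodic and orthonormal in $L^2[0,1]$; they need not be bounded. If $H<\frac12$ we also require that their Wiener integrals exist, that is,
\begin{equation}\label{adm}
\int_\R\Big|\int_0^1\varphi_i(t)e^{-\mathrm i\lambda t}dt\Big|^2|\lambda|^{1-2H}d\lambda<\infty .
\end{equation}
This holds for functions of bounded variation, and it is automatic for $H\ge\frac12$.

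Put $\Psi_t=(\varphi_1(t),\dots,\varphi_p(t),-X_t)^\top$. The least squares estimator (LSE) is
\[
\widehat\theta_n=Q_n^{-1}P_n,\qquad Q_n=\int_0^n\Psi_t\Psi_t^\top dt,\qquad P_n=\int_0^n\Psi_t\,dX_t ,
\]
where $X$ is integrated against $B$ in the Skorohod sense, see \eqref{sko}. We set $\widehat\theta_n=0$ if $Q_n$ is singular. The closest earlier results are the following.
\begin{itemize}
\item For $\frac12<H<\frac34$, Dehling, Franke and Woerner \cite{DFW} obtained weak consistency and a normal limit at rate $n^{1-H}$. Bajja, Es-Sebaiy and Viitasaari \cite{BEV} proved strong consistency for $\frac12<H<1$, revised the limiting covariance, and treated the process of the second kind. They left open the limit law for $H\ge\frac34$.
\item Consistency and limit distributions for general $H$ were then studied by Yu \cite{Yu}, and moderate deviations by Jiang, Li and Wang \cite{JLW}. Rosenblatt noise is considered in \cite{ST}. In the non-ergodic case, Shevchenko and Woerner \cite{SW} found the rate $\sqrt n$ for regressors of mean zero.
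\item Without periodic mean, Hu, Nualart and Zhou \cite{HNZ} found the limit laws for all $H$, with a Rosenblatt limit for $H>\frac34$. For Berry--Esseen bounds in the model with constant mean, see \cite{Dou}.
\end{itemize}

We approximate the whole sequence $(\widehat\theta_n)$, in all directions at once, by an explicit process. Let
\[
\tilde h(t)=\sum_{i=1}^p\mu_i\int_{-\infty}^te^{-\alpha(t-s)}\varphi_i(s)ds,\qquad
\psi=(\varphi_1,\dots,\varphi_p,-\tilde h)^\top,\qquad v=\int_0^1\psi(t)dt ,
\]
let $\e=(0,\dots,0,1)^\top$, and define
\[
Q=\int_0^1\psi\psi^\top dt+H\Gamma(2H)\alpha^{-2H}\e\e^\top,\qquad
\Er_n=nQ(\widehat\theta_n-\theta),\qquad
\rho(H)=\frac{5(2H-1)_+}{4H+2}.
\]
The matrix $Q$ is positive definite, and $\rho(H)<\frac12$ for $H<\frac34$. We prove the following.
\begin{itemize}
\item If $H<\frac34$ and $\rho>\rho(H)$, there are an fBm $\bar B$ and an independent Brownian motion $\beta$ such that $|\Er_n-v\bar B_n-\beta_n|\le n^\rho$ outside an event of probability $O(n^{-A})$, for every $A$ (Theorem \ref{main}).
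\item If $\frac12<H<\frac34$ and $v\ne0$, this fails for every $\rho<\rho(H)$, whatever Gaussian process is used (Theorem \ref{sharp}).
\item If $H\ge\frac34$, a third scale appears in the direction $\e$ (Theorem \ref{high}). For every $H>\frac12$ a matrix normalization gives a limit law with nonsingular covariance, whereas the limit at rate $n^{1-H}$ has rank at most one (Corollary \ref{cor}).
\end{itemize}

The exponent $\rho(H)$ is due to the mean function. The error contains a long memory linear functional and a quadratic functional of the same noise. Such functionals are asymptotically independent when $H<\frac34$ (compare \cite{BT}), and $\rho(H)$ is the cost of making them exactly independent. The strong approximations of \cite{BLW,KW} require summable dependence coefficients, which excludes $H>\frac12$.

Our coupling uses the dyadic idea of Koml\'os, Major and Tusn\'ady \cite{KMT}, but it refines the two functionals at different speeds. Each conditional quantile step is controlled by the Otto--Villani interpolation \cite{OV} and by Malliavin integration by parts \cite{NP}. Related uses of Stein kernels appear in \cite{Cha,LNP}.

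Section 2 deals with \eqref{model} and Section 3 with the process of the second kind. The Appendix contains the facts from Malliavin calculus and the technical lemmas.

\section{Approximation of the LSE for fOU with periodic mean}

Throughout, $\|\cdot\|_q$ is the norm of $L^q(\Omega)$, constants may depend on the model and on $q$, and the probability space is enlarged when necessary. We write $Y_n=O^*(n^a)$ if
\[
P(|Y_n|>n^{a+\eps})=O(n^{-A})\qquad\text{for all }\eps,A>0 .
\]
Such bounds can be added and multiplied, and they imply $Y_n=o(n^{a+\eps})$ almost surely. By hypercontractivity, $\|Y_n\|_2=O(n^a)$ implies $Y_n=O^*(n^a)$ in any fixed finite sum of Wiener chaoses.

Let $C_H=\Gamma(2H+1)\sin\pi H$. We represent $B$ through a two-sided Brownian motion $W$:
\begin{equation}\label{mvn}
B_t=\int_\R\big(g(t-s)-g(-s)\big)dW_s,\qquad g(t)=\frac{\sqrt{C_H}}{\Gamma(H+\frac12)}\,t^{H-1/2}\one_{t>0}.
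\end{equation}
The stationary fOU is
\[
Z_t=\int_{-\infty}^te^{-\alpha(t-s)}dB_s=\int_\R k(t-s)dW_s,\qquad
k(t)=\alpha\int_0^\infty e^{-\alpha s}\big(g(t)-g(t-s)\big)ds .
\]
The kernel $k$ is square integrable and vanishes on $\R_-$. Splitting its integral at $t/2$ gives $|k(t)|\le Ct^{H-3/2}$ for $t\ge1$. The covariance $r$ of $Z$ satisfies $r(0)=H\Gamma(2H)\alpha^{-2H}$ and, by \cite[Theorem 2.3]{CKM},
\begin{equation}\label{cov}
r(t)=\alpha^{-2}H(2H-1)|t|^{2H-2}+O(|t|^{2H-4}),\qquad |t|\to\infty .
\end{equation}

We have $X_t=\tilde h(t)+Z_t-e^{-\alpha t}(\tilde h(0)+Z_0)$ and
\begin{equation}\label{normal}
Q_n(\widehat\theta_n-\theta)=R_n:=\int_0^n\Psi_t\,\delta B_t
\end{equation}
when $Q_n$ is invertible. The Skorohod integral of $Z^0=X-EX$ is understood, for all $H$, as the double Wiener integral of $\frac12e^{-\alpha|t-s|}$ over $[0,n]^2$. This kernel equals $\frac12e^{-\alpha(2n-t-s)}+\alpha\int_{t\vee s}^ne^{-\alpha(2x-t-s)}dx$, so
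\begin{equation}\label{sko}
\int_0^nX_t\,\delta B_t=\int_0^nEX_t\,dB_t+\tfrac12\big((Z^0_n)^2-E(Z^0_n)^2\big)+\alpha\int_0^n\big((Z^0_t)^2-E(Z^0_t)^2\big)dt .
\end{equation}

Let $\psi_j=\int_0^1\psi(t)e^{-2\pi\mathrm ijt}dt$, and put
\[
\Sigma=C_H\sum_{j\ne0}|2\pi j|^{1-2H}\psi_j\psi_j^*,\qquad
\sigma^2=2\alpha^2\int_\R r(t)^2dt\quad(\text{finite for }H<\tfrac34).
\]
Lemma \ref{cob}, applied to $\psi-v$, gives a periodic function $\psi^\#$ of mean zero with $\int_0^1\psi^\#\psi^{\#\top}dt=\Sigma$. We set
\[
L_n=\int_0^n\psi^\#dW,\qquad V_t=\int_0^t\big(Z_s^2-r(0)\big)ds,\qquad T_n=vB_n+L_n-\alpha V_n\e .
\]
Finally, $\tilde h'=\sum_i\mu_i\varphi_i-\alpha\tilde h$ shows that $(\mu_1/\alpha,\dots,\mu_p/\alpha,1)^\top$ is orthogonal to $v$. Hence $v\ne0$ exactly when some $\varphi_i$ has nonzero mean, and then $v$ and $\e$ are linearly independent.

\begin{theorem}\label{main}
Assume $0<H<\frac34$ and let $\rho>\rho(H)$. There are an fBm $\bar B$ of index $H$ and an independent Brownian motion $\beta$ in $\R^{p+1}$, with covariance $\Sigma+\sigma^2\e\e^\top$, such that
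\[
P\big(|\Er_n-v\bar B_n-\beta_n|>n^\rho\big)=O(n^{-A})\qquad\text{for every }A>0 .
\]
In particular, $\widehat\theta_n=\theta+n^{-1}Q^{-1}(v\bar B_n+\beta_n)+O(n^{\rho-1})$ almost surely.
\end{theorem}

\begin{proof}
Since $(2H-1)_+\le\rho(H)$, Proposition \ref{lin} below allows us to replace $\Er_n$ by $T_n$. Choose $h\in(\frac12,\frac34)$ with $h\ge H$ and $\rho(h)<\rho$. Proposition \ref{dec}(a) gives
\[
T_n=vB_n'+L_n'-\sigma w_n\e+O^*(n^{\rho(h)}),
\]
where $B'$ and $L'$ are built from a Brownian motion $W'$ independent of $w$. Lemma \ref{res}, applied to $W'$, replaces $B'$ by an fBm $\bar B$ independent of $(L',w)$, at the cost $O^*(1)$. It also extends $L'$ to a Brownian motion. Take $\beta=L'-\sigma w\e$.
\end{proof}

\begin{proposition}\label{lin}
Let $\bar H=\max(H,\frac12)$. For every $H\in(0,1)$,
\[
\widehat\theta_n-\theta=O^*(n^{\bar H-1}),\qquad \Er_n=T_n+O^*(n^{2\bar H-1}).
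\]
If $H\ge\frac34$ and $c=v^\top Q^{-1}v$, then
\begin{equation}\label{second}
\Er_n=T_n+\frac{cB_n^2}{\alpha n}\e+O^*(n^{2H-1})v+O^*(n^{3H-2})\e+O^*(n^{H-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
The terms containing $e^{-\alpha t}$ and the boundary term in \eqref{sko} are bounded in every $L^q$. With Lemma \ref{cob} this gives
\[
R_n=T_n+O^*(1),\qquad Q_n-nQ=-J_n\e^\top-\e J_n^\top+V_n\e\e^\top+O^*(1),
\]
where $J_n=\int_0^n\psi(t)Z_tdt$. Let $f$ be the periodic solution of $\alpha f-f'=\psi-v$. It is absolutely continuous and has mean zero. From $dB=dZ+\alpha Z\,dt$ and Lemma \ref{cob},
\[
J_n=\frac v\alpha(B_n-Z_n+Z_0)+\int_0^nf\,dB-f(0)(Z_n-Z_0)=\frac v\alpha B_n+O^*(n^{1/2}).
\]
Moreover $\|V_n\|_2^2\le2n\int_{-n}^nr^2$, so $V_n=O^*(n^{\max(1/2,\,2H-1)})$. Thus $R_n$ and $Q_n-nQ$ are $O^*(n^{\bar H})$. It follows that $Q_n\ge nQ/2$ outside an event of probability $O(n^{-A})$, and \eqref{normal} gives the first claim. The second follows from
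\[
\Er_n=R_n-(Q_n-nQ)(\widehat\theta_n-\theta).
\]
If $H\ge\frac34$, we now know that
\begin{align*}
\widehat\theta_n-\theta&=Q^{-1}vB_n/n+O^*(n^{2H-2}),\\
Q_n-nQ&=-\alpha^{-1}B_n(v\e^\top+\e v^\top)+V_n\e\e^\top+O^*(n^{1/2}).
\end{align*}
Multiplying these two expansions gives \eqref{second}.
\end{proof}

The next proposition is the main step. We state it for a general kernel so that it also applies in Section 3.

\begin{proposition}\label{dec}
Let $\frac12<h\le\frac34$, and let $k\in L^2(\R_+)$ be nonzero with $|k(t)|\le Ct^{h-3/2}$ for $t\ge1$. Define $Z$, $r$ and $V$ from $k$ and $W$ as above, and let $\sigma_N^2=2\int_{-N}^Nr^2$. Let $L_n=\int_0^nf\,dW$, where $f$ is a $1$-periodic, locally square integrable vector function. Let $B$ be given by \eqref{mvn} with any index not exceeding $h$.

In each case below there are a two-sided Brownian motion $W'$ and an independent Brownian motion $w$ for which the bound holds for all $n\geq2$ and $q\ge2$. Here $B'$ and $L'$ are built from $W'$.
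\begin{itemize}
\item[(a)] If $h<\frac34$, then
\[
\|B_n-B_n'\|_q+\|L_n-L_n'\|_q+\|V_n-\sigma_\infty w_n\|_q\le Cn^{\rho(h)}\log n .
\]
\item[(b)] If $h=\frac34$, $\sigma_N^2\asymp\log N$ and $\eps\in(0,\frac12)$ is given, then
\[
\frac{\|B_n-B_n'\|_q}{n^{3/4}}+\frac{\|L_n-L_n'\|_q}{\sqrt n}+\frac{\|V_n-\sigma_nw_n\|_q}{\sqrt{n\log n}}\le C(\log n)^{\eps-1/2}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Put $\kappa=2h-1$. The bound on $k$ gives $|r(t)|\le C(1+|t|)^{\kappa-1}$. Let $K_t:L^2(\R)\to L^2[0,t]$ be convolution with $k$. Then $V_t=I_2(K_t^*K_t)$, and $K_tK_t^*$ has kernel $r(s-s')$. Hence
\begin{equation}\label{Kop}
\|K_t\|_\op^2\le\int_{-t}^t|r|\le Ct^\kappa .
\end{equation}

\emph{Step 1. Independent blocks.} We work on the blocks $[N,2N]$, where $N\ge N_0$ is a power of $2$ and $N_0$ is a large power of $2$. On each block we recompute the increments of $V$ after replacing the increments of $W$ before time $N$ by a fresh independent copy. This preserves the joint law of the increments of $(W,V)$ within each block, and it makes different blocks independent.

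Shift the block to $[0,N]$. The replacement does not affect the part of the kernel of $V_t$ supported in $\R_+^2$. So it changes $V_t$, $t\le N$, in $L^q$ by at most
\begin{equation}\label{past}
C\|K_N\|_\op\|K_N\one_{\R_-}\|_\HS\le CN^{\kappa/2}\Big(\int_0^N\!\!\int_s^\infty k(x)^2dx\,ds\Big)^{1/2}\le CN^\kappa .
\end{equation}

\emph{Step 2. An ordered list of coefficients.} For a power of two $u\le N$, call the intervals $[ju,(j+1)u)\subset[0,N]$ the $u$-cells. Let $\mathcal F$ be the span of $1$, $s\mapsto s$ and the components of $f$. Let $\mathcal V_u\subset L^2[0,N]$ consist of the functions which agree on each $u$-cell with an element of $\mathcal F$.

The \emph{linear coefficients of level $u$} are the variables $W(\phi)=\int\phi\,dW$, where $\phi$ runs through an orthonormal basis of $\mathcal V_u\ominus\mathcal V_{2u}$ whose elements are supported in single $2u$-cells. At level $N$ we use a basis of $\mathcal V_N$. The \emph{quadratic coefficients of level $\ell$} are the variables $\sigma_N^{-1}\int\phi\,dV$, where $\phi$ is the normalized Haar function of a $2\ell$-cell. At level $N$ we use $\phi=N^{-1/2}$.

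A \emph{schedule} is a sequence of pairs $(u,\ell)$ with $u\le\ell$, running from $(u_0,N)$ to $(u_*,\ell_*)$, in which each step halves $u$, $\ell$ or both. It orders the coefficients as follows. We first list the linear coefficients of levels $N,\dots,u_0$, and then the quadratic coefficient of level $N$. At each step we append the coefficients of the new level or levels.

The list obtained at stage $(u,\ell)$ is an orthogonal transform of the vector $F^{u,\ell}$ with coordinates
\begin{equation}\label{F}
W(\phi),\qquad \frac1{\sigma_N\sqrt\ell}\int_IdV .
\end{equation}
Here $\phi$ runs through an orthonormal basis of $\mathcal V_u$ supported in single $u$-cells, and $I$ runs through the $\ell$-cells. A linear coefficient of level $u$, or a quadratic one of level $\ell$, has the form $x^\top F^{u,\ell}$. The unit vector $x$ involves a bounded number of coordinates, all of the corresponding type. Put
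\begin{equation}\label{eps}
\eps_L=\frac{u^\kappa}{\sigma_N\sqrt\ell},\qquad
\eps_Q=\frac{u^{\kappa-1/2}}{\sigma_N},\qquad
\eps_0=\frac{N^\kappa}{\sigma_N\sqrt\ell}.
\end{equation}
Let $\Delta$ be the matrix \eqref{Delta} of $F^{u,\ell}$. If $\eps_0\le1$, Lemma \ref{mat} gives
\begin{equation}\label{opbound}
\big\|\,\|\Delta\|_\op\big\|_q\le C(N/u)^{1/q}\big(\eps_Q(N/\ell)^{\kappa/2}+\eps_0\big).
\end{equation}

\emph{Step 3. The schedule.} In case (a), let $a=h+\frac12$ and $\varrho=\rho(h)$. Then $\kappa<\varrho<\frac12$ and
\begin{equation}\label{exps}
\varrho=\frac{h+\kappa}a-\frac12=\frac12+\frac{\kappa-1/2}a .
\end{equation}
Start with $u_0\asymp N^{1/a}$. Halve $u$ and $\ell$ so as to keep $u^a\le\ell\le Cu^a$, until $\ell=\ell_*\asymp N^{2\varrho}$. Then halve only $u$, until $u=u_*\asymp N^{\varrho/h}$; this is possible because $2/a>1/h$. Set $\nu=1/N$. At every stage, $\eps_0\le CN^{\kappa-\varrho}$ and
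\[
\eps_Q(N/\ell)^{\kappa/2}\le Cu_*^{\kappa-1/2}(N/\ell_*)^{\kappa/2}\le CN^{-b},\qquad
b=\frac{\kappa(1-2\kappa)}{2h+1}\Big(\frac5{4h}-1\Big)>0 .
\]

In case (b), keep $u=\ell$ and descend from $N$ to $u_*=\ell_*\asymp N(\log N)^{2\eps-1}$. Set $\nu=1/\log N$. Then $\eps_0\le C(\log N)^{-\eps}$, and the right side of \eqref{opbound} is at most $C(\log N)^{1/q-\eps}$.

In both cases there is $\delta_0>0$ such that $\|\,\|\Delta\|_\op\|_q\le C_q\nu^{\delta_0}$ at every stage. This holds first for large $q$, and hence for all $q$.

Add independent $\mathcal N(0,\nu^2)$ variables to the coefficients. Apply Lemma \ref{score} to each coefficient at the stage where it enters the list. For the initial linear segment, apply it to that segment alone, for which $\Delta=0$. This verifies the hypothesis of Lemma \ref{transport} for the whole list. We obtain independent standard Gaussian variables, one for each coefficient. By Lemma \ref{mat}, their $L^q$ distances from the coefficients are at most
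\begin{equation}\label{coef}
\begin{cases}
C\nu&\text{for the initial linear coefficients},\\
C(\eps_L+\nu)&\text{for the other linear coefficients},\\
C(\eps_Q+\eps_0+\nu)&\text{for the quadratic coefficients},
\end{cases}
\end{equation}
each evaluated at the stage of entry. Use these Gaussian variables as the corresponding coefficients of $W'$ and of $w$, and use fresh Gaussian noise on the orthogonal complements. Then $W'$ and $w$ are independent Brownian motions on the block.

\emph{Step 4. Errors on one block.} Write $e_L(u)$ and $e_Q(\ell)$ for the bounds \eqref{coef} at levels $u$ and $\ell$. For $\Phi\in L^2[0,N]$ let $d_u(\Phi)=\sum_J\operatorname{dist}_{L^2(J)}(\Phi,\mathcal F)$, summed over the $u$-cells. Expanding $\Phi$ in our basis gives
\[
\|W(\Phi)-W'(\Phi)\|_q\le C\Big(\nu\|\Phi\|_{L^2}+\sum_{u_*\le u<N}e_L(u)\,d_{2u}(\Phi)+d_{u_*}(\Phi)\Big).
\]
Let $n>N$ be the original time and $t=n-N$, which may exceed $N$.

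The contribution of the block to $L_n$ corresponds to $\Phi=f\one_{[0,t]}$, taken componentwise. Here $\|\Phi\|_{L^2}\le C\sqrt N$, and $d_u(\Phi)\le C\sqrt u$ because at most one cell contributes.

The contribution to $B_n$ corresponds to $\Phi=g(t-\cdot)$. Here $\|\Phi\|_{L^2}\le C\sqrt N\,n^{h-1/2}$. Since $\mathcal F$ contains the affine functions and $|g''(s)|\le Cs^{h-5/2}$ for $s\ge1$, we have
\[
d_u(\Phi)\le Cu^h\sum_{j\ge1}j^{h-5/2}\le Cu^h .
\]

For $V$ and $t\leq N$, round $t$ to a multiple of $\ell_*$ and use $\|V_t-V_s\|_q\le C\sigma_N|t-s|^{1/2}$. The indicator of $[0,t]$ has at most one nonzero Haar coefficient at level $\ell$, of size at most $\sqrt\ell$. Therefore
\[
\|V_t-\sigma_Nw_t\|_q\le C\sigma_N\Big(\sum_{\ell_*\le\ell\le N}\sqrt\ell\,e_Q(\ell)+\sqrt{\ell_*}\Big).
\]

In case (a) we always have $u^a\le\ell$, and $\ell\asymp u^a$ whenever quadratic coefficients enter. By \eqref{exps},
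\[
u^he_L(u)\le CN^\varrho,\qquad\sqrt\ell\,e_Q(\ell)\le C(\ell^\varrho+N^\kappa)\le CN^\varrho,\qquad u_*^h+\sqrt{\ell_*}\le CN^\varrho .
\]
All three errors are thus at most $C(N^\varrho\log N+N^{-1/2}n^{h-1/2})$.

In case (b) we have $e_L(u)\le C/\sigma_N$ and $\sigma_N\sqrt\ell\,e_Q(\ell)\le C\sqrt N$, and there are $O(\log\log N)$ levels. The errors for $B$, $L$ and $V$ are at most $C\sqrt N(\log N)^{\eps-1/2}$ multiplied by $n^{1/4}$, $1$ and $\sqrt{\log N}$ respectively.

\emph{Step 5. Concatenation.} Take $W'=W$ on $(-\infty,N_0]$ and an independent Brownian motion $w$ on $[0,N_0]$, and append the blocks. By Step 1 this defines independent Brownian motions. Sum \eqref{past} and the bounds of Step 4 over the dyadic $N<n$. It remains to replace the constants $\sigma_N$. In case (a) this costs
\[
\sum_{N<n}(\sigma_\infty-\sigma_N)\sqrt N\le C\sum_{N<n}N^{2\kappa-1/2}\le Cn^\kappa .
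\]
In case (b) it costs $\sum_{N<n}(\sigma_n-\sigma_N)\sqrt N\le C\sum_{N<n}\sqrt N\log(n/N)\le C\sqrt n$.
\end{proof}

We next show that the exponent cannot be lowered, even if the mean and the covariance of the approximating process are chosen freely.

\begin{theorem}\label{sharp}
Assume $\frac12<H<\frac34$ and $v\ne0$, and let $\rho<\rho(H)$. On no extension of the probability space is there a jointly Gaussian sequence $(G_n)$ such that $P(|\Er_n-G_n|>n^\rho)=O(n^{-A})$ for every $A$.
\end{theorem}

\begin{proof}
Suppose that $(G_n)$ exists. We may assume $\rho>2H-1$. Then $P(|T_n-G_n|>2n^\rho)=O(n^{-A})$ by Proposition \ref{lin}. The Gaussian vectors $G_n/n$ are tight, so they are bounded in every $L^q$, as are the $T_n/n$. H\"older's inequality now gives
\[
\|T_n-G_n\|_4\le Cn^\rho .
\]
Since $ET_n=0$, this remains true after centering $G_n$, which we do. Put $G_0=0$.

Choose $x,y\in\R^{p+1}$ with $x^\top v=y^\top\e=0$ and $x^\top\e=y^\top v=1$. For a large integer $u$, let $M=\lceil u^{H-1/2}\rceil$ and $n=Mu\asymp u^{H+1/2}$. Define
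\[
Y=-\frac{x^\top T_n}{\sqrt n}=\frac{\alpha V_n-x^\top L_n}{\sqrt n},\qquad
\xi_i=\frac{y^\top(T_{iu}-T_{(i-1)u})}{u^H},\qquad
S=\frac1{\sqrt M}\sum_{i=1}^M\xi_i^2 .
\]
The Gaussian vector $(\xi_i)$ is the sum of a standard fractional Gaussian noise and a vector with independent entries of variance $O(u^{1-2H})$. Its covariance matrix is at most twice the sum of their covariance matrices. As $H<\frac34$, its Hilbert--Schmidt norm is therefore $O(\sqrt M)$. So $\operatorname{Var}S$ is bounded, and so is $\operatorname{Var}Y$.

Define $Y'$ and $S'$ in the same way from $G$. Since $n^\rho u^{-H}\to0$,
\[
\|Y-Y'\|_2\le Cn^{\rho-1/2},\qquad\|S-S'\|_2\le C\sqrt M\,n^\rho u^{-H}\le Cn^{\rho-1/2}.
\]
Third moments of a centered Gaussian vector vanish, so $\operatorname{Cov}(Y',S')=0$. Hence $|\operatorname{Cov}(Y,S)|\le Cn^{\rho-1/2}$.

On the other hand, the Cauchy--Schwarz inequality gives
\[
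\operatorname{Cov}(Y,S)=\frac{2\alpha}{\sqrt{nM}}\sum_{i=1}^M\int_0^n\big(E[Z_t\xi_i]\big)^2dt
\ge\frac{2\alpha}{u\sqrt{nM}}\sum_{i=1}^M\Big(E\Big[\xi_i\int_{(i-1)u}^{iu}Z_tdt\Big]\Big)^2 .
\]
Because $\alpha Z\,dt=dB-dZ$, the last expectation is $\alpha^{-1}u^H(1+o(1))$, uniformly in $i$. So $\operatorname{Cov}(Y,S)$ is at least a positive multiple of $u^{2H-3/2}$, which is of order $n^{\rho(H)-1/2}$ by \eqref{exps}. This is a contradiction for large $u$.
\end{proof}

We now turn to $H\ge\frac34$. For $H>\frac34$, the Rosenblatt process associated with $B$ is
\[
\mathcal R_t=I_2\Big(\int_0^tg'(s-\cdot)^{\otimes2}ds\Big).
\]
The pair $(n^{-H}B_n,n^{1-2H}\mathcal R_n)$ has the law of $(B_1,\mathcal R_1)$.

\begin{theorem}\label{high}
Assume $\frac34\le H<1$ and let $\eps>0$. There are an fBm $\bar B$ of index $H$, a process $U$, and a Brownian motion $\beta$ with covariance $\Sigma$, independent of $(\bar B,U)$, such that almost surely
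\[
\Er_n=\big(\bar B_n+O(n^H\eta_n)\big)v+\big(\beta_n+O(\sqrt n\,\eta_n)\big)+\big(U_n+O(s_n\eta_n)\big)\e .
\]
\begin{itemize}
\item[(a)] If $H=\frac34$, then $s_n=\sqrt{n\log n}$, $\eta_n=(\log n)^{\eps-1/2}$ and $U_n=\frac3{4\alpha}\sqrt{\log n}\,w_n$, where $w$ is a standard Brownian motion independent of $\bar B$.
\item[(b)] If $H>\frac34$, then $s_n=n^{2H-1}$, $\eta_n=n^{\eps-\min(1-H,\,2H-3/2)}$ and
\[
U_n=\alpha^{-1}\big(c\bar B_n^2/n-\bar{\mathcal R}_n\big),\qquad c=v^\top Q^{-1}v ,
\]
where $\bar{\mathcal R}$ is the Rosenblatt process associated with $\bar B$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) follows from \eqref{second} and Lemma \ref{res}, with $\beta=L$.

For (a), \eqref{cov} gives $\sigma_N^2=\frac9{16}\alpha^{-4}\log N+O(1)$. Apply Proposition \ref{dec}(b) with a small $\eps'$. For $N\le n\le2N$ let $D_n$ be any of
\[
N^{-3/4}(B_n-B_n'),\qquad N^{-1/2}(L_n-L_n'),\qquad s_N^{-1}(V_n-\sigma_Nw_n).
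\]
Then $\|D_n\|_q\le C\eta$, where $\eta=(\log N)^{\eps'-1/2}$. Estimating the two terms of $D$ separately gives $\|D_n-D_m\|_q\le C(|n-m|/N)^{1/2}$. Together these imply
\[
\|D_n-D_m\|_q\le C\eta^{1-\eps'}(|n-m|/N)^{\eps'/2}.
\]
Kolmogorov's chaining inequality yields $\|\max_n|D_n|\,\|_q\le C\eta^{1-\eps'}$ for large $q$. By Markov's inequality and the Borel--Cantelli lemma along $N=2^j$, we get $\max_n|D_n|=O((\log N)^{3\eps'-1/2})$ almost surely.

In \eqref{second}, $B_n^2/n=O(\sqrt n\log\log n)$ by the law of the iterated logarithm for fBm. Also $\alpha\sigma_N=\frac3{4\alpha}\sqrt{\log n}+O((\log n)^{-1/2})$. We conclude by applying Lemma \ref{res} to $W'$ and changing the sign of $w$.
\end{proof}

For $H>\frac12$, let $A_n$ be the linear map which multiplies $v$ by $n^{-H}$, $\e$ by $s_n^{-1}$, and the vectors of $\{v,\e\}^\perp$ by $n^{-1/2}$. Here $s_n=\sqrt n$ if $H<\frac34$. Let $A_\infty=\lim_n\sqrt nA_n$.

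\begin{corollary}\label{cor}
Let $\beta$ be the Brownian motion of Theorem \ref{main} or Theorem \ref{high}.
\begin{itemize}
\item[(a)] If $H>\frac12$, then $A_n\Er_n$ converges in law to $v\bar B_1+A_\infty\beta_1+\Xi\e$, where $\Xi$ equals $0$, $\frac3{4\alpha}w_1$ or $U_1$ according as $H<\frac34$, $H=\frac34$ or $H>\frac34$. The limit has a nonsingular covariance matrix.
\item[(b)] If $H>\frac12$, then almost surely
\[
\limsup_{n\to\infty}\frac{n^{1-H}|\widehat\theta_n-\theta|}{\sqrt{2\log\log n}}=|Q^{-1}v| .
\]
\item[(c)] Let $z\in\R^{p+1}$, with $z\perp v$ if $H>\frac12$, and also $z\perp\e$ if $H\ge\frac34$. Let $\tau_z^2=\operatorname{Var}(z^\top\beta_1)+\one_{H=1/2}(z^\top v)^2$. Then $z^\top\Er_n/\sqrt n$ converges in law to $\mathcal N(0,\tau_z^2)$, and $\limsup_nz^\top\Er_n/\sqrt{2n\log\log n}=\tau_z$ almost surely.
\end{itemize}
\end{corollary}

\begin{proof}
Use Theorem \ref{main} with $\rho<\frac12$, or Theorem \ref{high} with small $\eps$. The limits follow from self-similarity and the laws of the iterated logarithm for Brownian motion and fBm.

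It remains to prove nonsingularity. The three summands in (a) are uncorrelated. For $H\ge\frac34$ the variable $\Xi$ is not constant; when $H>\frac34$, this is because the kernel of a Rosenblatt variable has infinite rank. Suppose that the limit has zero variance in the direction $z$. Then $z\perp v$, and also $z\perp\e$ if $H\ge\frac34$. Hence $A_\infty^\top z=z$ and $\operatorname{Var}(z^\top\beta_1)=0$. In all cases we obtain $z\perp\e$ and $z^\top\Sigma z=0$. So $\sum_{i\le p}z_i\varphi_i$ is constant and has mean zero, which forces $z=0$.
\end{proof}

\begin{remark}
Theorem \ref{sharp} concerns approximations with the probability bound of Theorem \ref{main}. We do not claim that $\rho(H)$ is the best exponent for a purely almost sure bound, or for $v=0$. Nor do we claim that the remainders in Theorem \ref{high} are optimal.
\end{remark}

\begin{remark}
The Skorohod integral makes the LSE depend on $\alpha$. Indeed, by \eqref{sko} the last entry of $P_n$ is $m_n-X_n^2/2$, where
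\[
m_n=\tfrac12\operatorname{Var}X_n+\alpha\int_0^n\operatorname{Var}X_t\,dt=n\,m(\alpha)+O(1),\qquad m(a)=H\Gamma(2H)a^{1-2H}.
\]
The results extend to an estimator computed from the data and $H$ alone. Let $\theta_n^\circ$ be the solution of
\[
Q_n\theta_n^\circ=P_n+\big(n\,m(\alpha_n^\circ)-m_n\big)\e
\]
whose last coordinate $\alpha_n^\circ>0$ is largest, or $0$ if there is none. Put $f_n(a)=a-n(\e^\top Q_n^{-1}\e)m(a)$. By Proposition \ref{lin}, the equation for $\alpha_n^\circ$ has the form $f_n(a)=f_n(\alpha)+O^*(n^{\bar H-1})$. The function $f_n$ is increasing or convex. Also $f_n'(\alpha)$ is a positive constant plus $O^*(n^{\bar H-1})$, because $\e^\top Q^{-1}\e\le1/r(0)$ and $m'(\alpha)=(1-2H)r(0)$. Hence $\theta_n^\circ-\theta=O^*(n^{\bar H-1})$.

Now expand $m$ to second order in the proof of Proposition \ref{lin}. That proposition, and with it the theorems and the corollary above, then hold for $\theta_n^\circ$ with $Q$ and $c$ replaced by
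\[
Q_\circ=Q-m'(\alpha)\e\e^\top,\qquad c_\circ=v^\top Q_\circ^{-1}v+\tfrac\alpha2m''(\alpha)(\e^\top Q_\circ^{-1}v)^2 .
\]
\end{remark}

\section{Approximation of the LSE for fOU of the second kind with periodic mean}

Let $\frac12<H<1$. Replace $B$ in \eqref{model} by $Y^{(1)}_t=\int_0^te^{-s}dB_{a_s}$, where $a_s=He^{s/H}$, and let $\widetilde\theta_n$ be the corresponding LSE, as in \cite{BEV}.

The Volterra kernel of fBm has $t$-derivative $c_H(t/s)^{H-1/2}(t-s)^{H-3/2}$, where $c_H^2=H(2H-1)/\mathrm B(2-2H,H-\frac12)$. The change of time $s\mapsto a_s$ therefore yields a two-sided Brownian motion $W$ such that
\[
\int f\,dY^{(1)}=\int_\R\Big(\int f(t)b(t-s)dt\Big)dW_s,
\]
where
\[
b(t)=c_HH^{H-3/2}e^{-(1-H)t/H}(1-e^{-t/H})^{H-3/2}\one_{t>0}.
\]
In this section $k(t)=\int_0^te^{-\alpha(t-s)}b(s)ds$, and $Z$, $r$, $V$ are defined from this kernel. Let $\hat b$ be the Fourier transform of $b$, and put
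\[
\widetilde Q=\int_0^1\psi\psi^\top dt+r(0)\e\e^\top,\qquad
\widetilde\Sigma=\sum_{j\in\mathbb Z}|\hat b(2\pi j)|^2\psi_j\psi_j^*+2\alpha^2\Big(\int_\R r^2\Big)\e\e^\top .
\]
The noise now has short memory, and one Brownian motion suffices.

\begin{theorem}
Assume $\frac12<H<1$ and let $\eps>0$. The matrix $\widetilde\Sigma$ is positive definite. There is a Brownian motion $\widetilde\beta$ with covariance $\widetilde\Sigma$ such that
\[
P\big(|n\widetilde Q(\widetilde\theta_n-\theta)-\widetilde\beta_n|>n^\eps\big)=O(n^{-A})\qquad\text{for every }A>0 .
\]
\end{theorem}

\begin{proof}
The function $b$ is integrable, and $b$, $k$, $r$ decay exponentially. The proof of Lemma \ref{cob} thus applies to $\phi(s)=\int_0^1\psi(t)b(t-s)dt$, without centering $\psi$. It gives $\int_0^n\psi\,dY^{(1)}=L_n+O^*(1)$, where $L_n=\int_0^nf\,dW$, the function $f$ is periodic, and $\int_0^1ff^\top dt$ is the series in $\widetilde\Sigma$.

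Since $r\in L^1$, both $V_n$ and $\int_0^n\psi(t)Z_tdt$ are $O^*(n^{1/2})$. Formula \eqref{sko} holds with $Y^{(1)}$ in place of $B$. As in Proposition \ref{lin}, we get
\[
n\widetilde Q(\widetilde\theta_n-\theta)=L_n-\alpha V_n\e+O^*(1).
\]
Apply the bounds on $L$ and $V$ in Proposition \ref{dec}(a), with $h$ so close to $\frac12$ that $\rho(h)<\eps$. The Gaussian random walk $L_n'-\alpha\sigma_\infty w_n\e$ extends to the required Brownian motion.

Finally, $\hat b(\lambda)$ is a nonzero multiple of $\Gamma(1-H+\mathrm iH\lambda)/\Gamma(\frac12+\mathrm iH\lambda)$, which never vanishes. So $z^\top\widetilde\Sigma z=0$ implies $z\perp\e$ and $z^\top\psi=0$, and hence $z=0$.
\end{proof}

\section{Appendix}

Let $D$, $\delta$ and $I_2$ be the Malliavin derivative, the divergence and the double integral with respect to $W$; see \cite{NP}. We identify kernels with Hilbert--Schmidt operators on $L^2(\R)$. We use the following standard facts.
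\begin{itemize}
\item $E[F\delta(U)]=E\langle DF,U\rangle$, and $\delta(DF)=dF$ for $F$ in the chaos of order $d$.
\item $\|I_2(A)\|_2\le\sqrt2\|A\|_\HS$, with equality for symmetric $A$.
\item On the sum of the chaoses of order at most $d$, scalar or Hilbert valued, $\|F\|_q\le C_{d,q}\|F\|_2$. For $L^2(\R)$-valued $U$ in this sum, $\|\delta(U)\|_2\le\sqrt{d+1}\,\|U\|_2$.
\end{itemize}
Test functions below are bounded and $C^1$, with bounded gradient. The first lemma is a conditional, one-dimensional form of the argument of \cite{OV}.

\begin{lemma}\label{transport}
Let $Y_j$ and $\omega_j$, $1\le j\le M$, have moments of all orders. Suppose that, for all $j$ and all test functions $\phi$,
\[
E[\partial_j\phi(Y_1,\dots,Y_j)]=E[(Y_j+\omega_j)\phi(Y_1,\dots,Y_j)] .
\]
Then there are independent standard Gaussian variables $\xi_j$, which are functions of $(Y_1,\dots,Y_M)$, such that $\|Y_j-\xi_j\|_q\le\|\omega_j\|_q$ for all $q\ge1$.
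\end{lemma}

\begin{proof}
First let $M=1$. The hypothesis shows that the distributional derivative of the law of $Y$ is a finite measure, so $Y$ has a density. Let $Y(t)=e^{-t}Y+\sqrt{1-e^{-2t}}\,\zeta$, with $\zeta$ an independent standard Gaussian variable. Let $F_t$ be its distribution function, and let $p_t$ be the density of $\mathcal N(0,1-e^{-2t})$. Differentiating, and using the hypothesis with $\phi(y)=p_t(x-e^{-t}y)$, we get for $t>0$
\[
\partial_tF_t(x)=E\big[e^{-t}Yp_t(x-e^{-t}Y)+e^{-2t}p_t'(x-e^{-t}Y)\big]
=-e^{-t}E[\omega\,|\,Y(t)=x]\,F_t'(x).
\]
Hence $\partial_tF_t^{-1}(z)=e^{-t}E[\omega\,|\,Y(t)=F_t^{-1}(z)]$. The norm of this function in $L^q((0,1),dz)$ is at most $e^{-t}\|\omega\|_q$. Integrating in $t$ and using Fatou's lemma, we find that the quantile functions of $Y$ and $\zeta$ are at $L^q$ distance at most $\|\omega\|_q$. So the Gaussian quantile transform $\xi$ of $Y$ has the required property.

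In general, test against products of a function of $(Y_1,\dots,Y_{j-1})$ and a function of $Y_j$ from a countable dense subset of $C^1_0(\R)$. This shows that the one-dimensional identity holds almost surely under the conditional law given $Y_1,\dots,Y_{j-1}$. Let $\xi_j$ be the conditional quantile transform of $Y_j$. It is a function of $Y_1,\dots,Y_j$, it is standard Gaussian, and it is independent of $Y_1,\dots,Y_{j-1}$. Integrating the conditional bound completes the proof.
\end{proof}

Let $F=(F_a)$ be a finite vector, with $F_a$ in the chaos of order $d_a\in\{1,2\}$. Define
\begin{equation}\label{Delta}
\Delta_{ab}=d_b^{-1}\langle DF_a,DF_b\rangle-\one_{a=b}.
\end{equation}

\begin{lemma}\label{score}
Let $0<\nu\le1$ and $\delta_0>0$, and suppose that $\|\,\|\Delta\|_\op\|_q\le C_q\nu^{\delta_0}$ for all $q$. Let $\tilde F=F+\nu\zeta$, where $\zeta$ is a standard Gaussian vector independent of $W$. For every unit vector $x$ there is $\omega$ such that
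\[
E[x^\top\nabla\phi(\tilde F)]=E[(x^\top\tilde F+\omega)\phi(\tilde F)]
\]
for all test functions $\phi$, and $\|\omega\|_q\le C(\|\Delta x\|_2+\nu)$. The constant depends only on $q$, $\delta_0$ and the family $(C_q)$, and not on the dimension.
\end{lemma}

\begin{proof}
Let $\Theta y=\sum_ay_aDF_a/d_a$. Its Gram matrix is $\operatorname{diag}(1/d_a)(I+\Delta)$, so $\|\Theta\|_\op^2\le1+\|\Delta\|_\op$. Also $\delta(\Theta x)=x^\top F$. Fix an integer $m\ge2/\delta_0$ and put
\[
U=\Theta\sum_{j=0}^{m-1}(-\Delta)^jx .
\]
Then $(\langle DF_a,U\rangle)_a=x-(-\Delta)^mx$. Duality in $W$, followed by Gaussian integration by parts in $\zeta$, gives the identity with
\[
\omega=\delta(U-\Theta x)-\nu x^\top\zeta+\nu^{-1}\zeta^\top(-\Delta)^mx .
\]
The last two terms have $L^q$ norm at most $C\nu$. The element $U-\Theta x$ lies in the chaoses of order at most $2m$, and its norm in $L^2(\R)$ is at most $m(1+\|\Delta\|_\op)^m|\Delta x|$. By H\"older's inequality and hypercontractivity,
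\[
\|\delta(U-\Theta x)\|_q\le C\|U-\Theta x\|_2\le C\|\Delta x\|_4\le C\|\Delta x\|_2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{mat}
In the setting of Proposition \ref{dec}, let $\Delta$ be the matrix of the vector \eqref{F}, where $1\le u\le\ell\le N$, and $u=\ell$ if $h=\frac34$. With the notation \eqref{eps}, assume $\eps_0\le1$. Then \eqref{opbound} holds. Moreover, the Euclidean length of a column of $\Delta$ has $L^2$ norm at most $C\eps_L$ for a linear coordinate, and at most $C(\eps_Q+\eps_0)$ for a quadratic coordinate.
\end{lemma}

\begin{proof}
The linear--linear block of $\Delta$ vanishes.

\emph{Mixed entries.} Let $\phi$ have unit norm and support in a $u$-cell $J$. Suppose that the index of the $\ell$-cell $I$ differs by $j\geq0$ from that of the $\ell$-cell containing $J$. The two corresponding entries equal
\[
\frac1{\sigma_N\sqrt\ell}\int_IZ_t\,(k*\phi)(t)\,dt
\]
up to a factor $1$ or $2$. We claim that their $L^2$ norms are at most
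\begin{equation}\label{mixed}
C\eps_L(1+j)^{h-3/2}.
\end{equation}

By \eqref{Kop}, $\|\int_AZ_t\chi(t)dt\|_2\le Cs^{\kappa/2}\|\chi\|_{L^2(A)}$ for an interval $A$ of length at most $s$. The function $k*\phi$ vanishes to the left of $J$. On $[\inf J,\inf J+2u]$ its norm is at most $\int_0^{2u}|k|\le Cu^{\kappa/2}$, so this interval contributes at most $Cu^\kappa$ to the integral. At distance at least $d\ge1$ from $J$ we have $|k*\phi|\le C\sqrt u\,d^{h-3/2}$. An interval of length at most $s$ at that distance therefore contributes at most $Cs^h\sqrt u\,d^{h-3/2}$.

If $j\ge2$, take $s=\ell$ and $d=(j-1)\ell$. Since $\sqrt u\,\ell^{\kappa-1/2}\le u^\kappa$, we obtain \eqref{mixed}. If $j\le1$, cut $I$ at the points $\inf J+2^iu$, $i\geq1$. The $i$th piece contributes at most $Cu^\kappa2^{i(\kappa-1/2)}$. These bounds are summable if $h<\frac34$, and there are boundedly many pieces if $u=\ell$. This proves \eqref{mixed}.

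\emph{Quadratic entries.} For $\ell$-cells $I$ and $I'$ we have $\Delta_{II'}=\tau_{II'}-\one_{I=I'}$, where
\[
\tau_{II'}=\frac2{\sigma_N^2\ell}\int_I\int_{I'}Z_sZ_t\,r(s-t)\,ds\,dt .
\]
The means $E\tau_{II'}$ are nonnegative, and their sum over $I'$ is at most $1$. Using $\min(1,y)\le\sqrt y$ and $|t|^{1/2}|r(t)|\le C$, we get
\[
\sum_{I'}|E\Delta_{II'}|\le2(1-E\tau_{II})=\frac4{\sigma_N^2}\int_{-N}^N\min\Big(1,\frac{|t|}\ell\Big)r(t)^2dt\le C\eps_0 .
\]
By \eqref{Kop},
\[
\|\tau_{II'}-E\tau_{II'}\|_2\le\frac{CN^\kappa}{\sigma_N^2\ell}\,\|r(s-t)\|_{L^2(I\times I')}.
\]
The last norm is at most $\sigma_N\sqrt\ell$. It is at most $C\ell^\kappa j^{\kappa-1}$ if the indices of the cells differ by $j\ge2$. Hence
\begin{equation}\label{quad}
\sum_{I'}\|\Delta_{II'}\|_2\le C(\eps_0+\eps_0^2)\le C\eps_0 .
\end{equation}

\emph{Conclusion.} Each $\ell$-cell carries at most $C\ell/u$ linear coordinates, and $\eps_Q=\eps_L\sqrt{\ell/u}$. Since $\sum_j(1+j)^{2h-3}<\infty$, the column bounds follow from \eqref{mixed} and \eqref{quad}.

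By hypercontractivity, the absolute sum of the mixed entries attached to a linear coordinate has $L^q$ norm at most $C\eps_L(N/\ell)^{\kappa/2}$. For a quadratic coordinate the bound is $\ell/u$ times larger. By Schur's test, the operator norm of a block is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. Taking the maximum of at most $CN/u$ variables costs a factor $C(N/u)^{1/q}$ in $L^q$. Applying this to each block gives \eqref{opbound}.
\end{proof}

The next lemma is a coboundary decomposition of the classical Beveridge--Nelson type.

\begin{lemma}\label{cob}
Let $f$ be $1$-periodic and locally square integrable, with mean zero, and let it satisfy \eqref{adm}. There is a $1$-periodic, locally square integrable function $f^\#$ of mean zero such that
\[
\sup_{n}\Big\|\int_0^nf\,dB-\int_0^nf^\#dW\Big\|_2<\infty .
\]
For $j\ne0$, the $j$th Fourier coefficient of $f^\#$ is that of $f$ multiplied by a number which does not depend on $f$ and has squared modulus $C_H|2\pi j|^{1-2H}$.
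\end{lemma}

\begin{proof}
By \eqref{mvn}, $\int_0^1f\,dB=W(\phi)$, where $\phi\in L^2(\R)$ vanishes on $(1,\infty)$. The transform $\hat\phi$ is that of $f\one_{[0,1]}$ times a multiplier which is continuous away from $0$ and has squared modulus $C_H|\lambda|^{1-2H}$. Since $f$ has mean zero, for $s<-1$ we have
\[
\phi(s)=\int_0^1f(t)\big(g'(t-s)-g'(-s)\big)dt=O(|s|^{H-5/2}).
\]
So $\phi\in L^1$, and $f^\#=\sum_{j\in\mathbb Z}\phi(\cdot-j)$ converges locally in $L^2$. Its Fourier coefficients are $\hat\phi(2\pi j)$, and $\hat\phi(0)=0$ because $\hat\phi(\lambda)=O(|\lambda|^{3/2-H})$ near $0$.

The function $\chi=\sum_{j\ge0}\phi(\cdot-j)-f^\#\one_{\R_+}$ vanishes on $\R_+$ and is $O(|s|^{H-3/2})$ at $-\infty$. Hence $\chi\in L^2(\R)$. The difference of the two integrals is $W(\chi)-W(\chi(\cdot-n))$, which is bounded in $L^2$.
\end{proof}

\begin{lemma}\label{res}
Use the notation of Section 2. Let $\bar W$ agree with $W$ on $\mathbb Z$ and be interpolated by fresh Brownian bridges. Build $\bar B$ and $\bar{\mathcal R}$ from $\bar W$. Then $(L_n)$ extends to a Brownian motion with covariance $\Sigma$ which is independent of $\bar W$, and $\|B_n-\bar B_n\|_2\le C$. If $H>\frac34$, then also $\|\alpha^2V_n-\bar{\mathcal R}_n\|_2\le C\sqrt n$.
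\end{lemma}

\begin{proof}
Let $\Pi$ be the operator of averaging over the intervals $[j,j+1)$. Then $W(\Pi\phi)=\bar W(\Pi\phi)$. Since $\psi^\#$ has mean zero, the Gaussian random walk $(L_n)$ is independent of $\bar W$. We interpolate it by further independent bridges. Moreover,
\[
\|(I-\Pi)g(n-\cdot)\|_{L^2}^2\le C+C\sum_{j\ge1}j^{2H-3}<\infty ,
\]
which gives the bound on $B_n-\bar B_n$.

Let $H>\frac34$. If $\Pi\phi=0$, then $\phi$ has a primitive which vanishes on $\mathbb Z$ and has norm at most $\|\phi\|_{L^2}$. The function $|\lambda\hat k(\lambda)|^2=C_H|\lambda|^{3-2H}/(\alpha^2+\lambda^2)$ is bounded. Hence $\|K_n(I-\Pi)\|_\op\le C$. If $\bar V$ is built from $\bar W$, it follows that
\[
\|V_n-\bar V_n\|_2\le C\|K_n^*K_n-\Pi K_n^*K_n\Pi\|_\HS\le C\|K_n\|_\HS=C\sqrt{n\,r(0)} .
\]
Finally, put $\gamma(t)=H(2H-1)|t|^{2H-2}$ and $r_1(t)=\int_0^\infty e^{-\alpha s}\gamma(t-s)ds$. The isometry for double integrals gives
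\[
\|\alpha^2\bar V_n-\bar{\mathcal R}_n\|_2^2=2\int_0^n\!\!\int_0^n\big(\alpha^4r^2-2\alpha^2r_1^2+\gamma^2\big)(t-s)\,ds\,dt .
\]
The function in brackets is locally integrable because $H>\frac34$. Both $\alpha^2r$ and $\alpha r_1$ equal $\gamma+O(|t|^{2H-3})$ at infinity, so this function is $O(|t|^{4H-5})$ there. It is therefore integrable on $\R$, and the right side is $O(n)$.
\end{proof}

\end{document}
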